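# LINEAR INEQUALITIES WITH DEPENDENT DATA: THE EXACT GAP BETWEEN WEAK AND STRONG SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the data of a system of linear inequalities range over $C+\mathcal U$, where $\mathcal U$ is compact and convex with $0$ in its relative interior. For every such $\mathcal U$ we find the exact threshold factor by which it must be shrunk so that, for all $C$, solvability of each original system guarantees a common solution of the shrunk family. The factor is 1 for independent intervals (the Rohn–Kreslová theorem) and at most 2 for symmetric interval matrices with a positive semidefinite radius matrix. For families built from independent copies of any fixed such set in which rational matrices are dense, we prove that no polynomial-time solvability test beats the worst-case factor unless P = NP.

## 1 Introduction

The subject of this paper is the family of systems

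$$M\hat x\le 0,\qquad M\in C+\mathcal U. \tag{1}$$

Here $M=(A,-b)$ is an $m\times(n+1)$ matrix, $m,n\ge1$, and $\hat x=(x^T,1)^T$, so that each member of (1) is a system $Ax\le b$. The matrix $C$ is the *center*. The set $\mathcal U$ is a *shape*, by which we mean a compact convex set of matrices with $0$ in its relative interior. A box describes coefficients varying in independent intervals. Other shapes describe dependent coefficients, an example being the shape of a parametric interval system,

$$\mathcal U=\Big\{\sum_k p_kD_k;\ -1\le p_k\le 1\Big\}. \tag{2}$$

In the terminology of Rohn and Kreslová [12], the family (1) is

1. *weakly solvable* if none of its members is unsolvable,
2. *strongly solvable* if one vector $x$, called a *strong solution*, solves all its members.

The main theorem of [12] says that the two properties coincide when $\mathcal U$ is a box. For dependent data they need not, as the family $x\le p$, $-x\le -p$, $|p|\le1$ shows.

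Theorem 1 below extends that theorem, in a sharp quantitative form, to every shape. It gives an explicit $\rho(\mathcal U)\in[1,\infty]$ such that weak solvability of $C+\mathcal U$ implies strong solvability of $C+\theta\mathcal U$ for $0<\theta<1/\rho(\mathcal U)$. For polytopes with finite $\rho(\mathcal U)$ the endpoint is included. For every larger $\theta\le1$ the implication fails at some center.

Strong solvability is thus an approximate test of weak solvability. Theorem 2 shows that, unless P = NP, it is the best polynomial-time test for families built from independent copies of any fixed shape in which rational matrices are dense. Theorem 3 works out the case of symmetric interval matrices, and an algorithm is given for the shapes (2). Earlier work is compared with these results in Section 3.

## 2 The results

We write $e_i$ for the coordinate vectors and $e$ for the vector of ones. By the Farkas lemma, $M\hat x\le0$ is unsolvable if and only if $M^Ty=e_{n+1}$ for some $y\ge0$.

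For a compact set $\mathcal U$ of matrices and for $y\ge0$ put

$$h_{\mathcal U}(y,\xi)=\max_{U\in\mathcal U}y^TU\xi,\qquad g_{\mathcal U}(y,\xi)=\sum_i y_i\,h_{\mathcal U}(e_i,\xi).$$

In $h$ one matrix serves all rows, whereas in $g$ each row chooses its own, so $h\le g$. The subscript $\mathcal U$ will usually be omitted. Let $Y$ be the set of vectors $y\in\mathbb R^m$ with $y\ge0$, $e^Ty=1$ and at most $n+1$ nonzero entries. We begin with a standard certificate.

**Proposition.** *Let $\mathcal V$ be a polytope. The family $C+\mathcal V$ has no strong solution if and only if there are $y\in Y$ and $\gamma>0$ such that*

$$y^TC\hat x+g_{\mathcal V}(y,\hat x)\ge\gamma\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

*Proof.* A strong solution satisfies $(C\hat x)_i+h_{\mathcal V}(e_i,\hat x)\le0$ for all $i$, which excludes (3).

Conversely, strong solutions are described by the finitely many inequalities $((C+V)\hat x)_i\le0$, where $V$ is a vertex of $\mathcal V$. If these are inconsistent, then by Helly's theorem so are at most $n+1$ of them. By the Farkas lemma, a convex combination of the left-hand sides of the latter is a constant $\gamma>0$. Let $y_i$ be the total weight of those coming from row $i$. Then $y\in Y$ and (3) holds. ∎

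Define $\rho(\mathcal U)$ as the least $c\ge1$ such that

$$g(y,\hat x)\le c\,h(y,\hat x)\qquad\text{for all }y\in Y,\ x\in\mathbb R^n. \tag{4}$$

Here and below, the least constant is $\infty$ if no constant works. Our main result is the following.

**Theorem 1** *Let $\mathcal U$ be a shape, $\rho=\rho(\mathcal U)$ and $0<\theta\le1$.*

*(a) Suppose that $\theta\rho<1$, or that $\theta\rho=1$ and $\mathcal U$ is a polytope. Then, for every $C$, weak solvability of $C+\mathcal U$ implies strong solvability of $C+\theta\mathcal U$.*

*(b) If $\theta\rho>1$, there is a $C$ such that $C+\mathcal U$ is weakly solvable and $C+\theta\mathcal U$ is not strongly solvable.*

For a box we have $g=h$, and (a) with $\theta=1$ is the theorem of [12]. In general, let $t_W(C)$ and $t_S(C)$ be the suprema of those $t\ge0$ for which $C+t\mathcal U$ is weakly and strongly solvable, respectively, with $\sup\emptyset=0$. Since $\rho(t\mathcal U)=\rho(\mathcal U)$ for $t>0$, Theorem 1 identifies $\rho(\mathcal U)$ as the least $c\ge1$ for which

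$$t_S(C)\le t_W(C)\le c\,t_S(C)\qquad\text{for all }C.$$

The companion result says that other efficient tests cannot do better. Fix a shape $\mathcal B$ of $r\times s$ matrices. A *$\mathcal B$-family* is a family (1), of any size, with

$$\mathcal U=\Big\{\sum_kP_kB_kQ_k;\ B_k\in\mathcal B\Big\}, \tag{5}$$

given by rational matrices $C$, $P_k\ge0$ and $Q_k$. For instance, scaled copies of $\mathcal B$ may be placed in any rows and columns. The choice $\mathcal B=[-1,1]$ covers all rational interval systems.

Let $\rho^*(\mathcal B)$ be the least $c\ge1$ such that $g_{\mathcal B}(y,\xi)\le c\,h_{\mathcal B}(y,\xi)$ for all $y\ge0$ and all $\xi\in\mathbb R^s$. A *$\theta$-test* is an algorithm that accepts if $C+\mathcal U$ is weakly solvable and rejects if $C+\theta\mathcal U$ is not weakly solvable. In the remaining case it may give either answer.

**Theorem 2** *Fix a shape $\mathcal B$ in which rational matrices are dense, and fix $0<\theta\le1$. Put $\rho^*=\rho^*(\mathcal B)$.*

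*(a) If $\theta\rho^*<1$, then $\mathcal B$-families have a polynomial-time $\theta$-test, which solves one system of linear inequalities. The same holds if $\theta\rho^*=1$, $\theta$ is rational and $\mathcal B$ is a polytope with rational vertices.*

*(b) If $\theta\rho^*>1$, they have no polynomial-time $\theta$-test unless P = NP. This is true even if $b$ is exact and the blocks $B_k$ occupy pairwise disjoint rows and columns of $A$.*

In particular, approximating $t_W$ for $\mathcal B$-families within any constant factor below $\rho^*$ is NP-hard. For a rational polytope $\mathcal B$, the case $\theta=1$ gives a dichotomy: either weak and strong solvability coincide for all $\mathcal B$-families, or deciding their weak solvability is coNP-hard.

*Proof of Theorem 1.* (a) There is a polytope $\mathcal V$ with

$$\theta\mathcal U\subseteq\mathcal V\subseteq\rho^{-1}\mathcal U.$$

If $\theta\rho=1$, take $\mathcal V=\theta\mathcal U$. Otherwise $\theta\mathcal U$ is a compact subset of the relative interior of $\rho^{-1}\mathcal U$. Cover it by finitely many small simplices contained in $\rho^{-1}\mathcal U$ and take their convex hull.

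Suppose that $C+\theta\mathcal U$ has no strong solution. Then $C+\mathcal V$ has none, and the Proposition supplies $y\in Y$ and $\gamma>0$. By (4), $g_{\mathcal V}(y,\hat x)\le g(y,\hat x)/\rho\le h(y,\hat x)$. Hence the compact convex set $Z=\{(C+U)^Ty;\ U\in\mathcal U\}$ satisfies

$$\max_{z\in Z}z^T\hat x\ge\gamma\qquad\text{for all }x. \tag{6}$$

We claim that $Z$ meets the ray $\{te_{n+1};\ t\ge\gamma\}$. If not, strong separation gives a $\xi$ with

$$\max_{z\in Z}z^T\xi<\inf_{t\ge\gamma}t\xi_{n+1}.$$

Then $\xi_{n+1}\ge0$ and $\max_{z\in Z}z^T\xi<\gamma\xi_{n+1}$. This strict inequality survives a small increase of $\xi_{n+1}$. After rescaling we may therefore assume $\xi_{n+1}=1$, which contradicts (6).

Thus $(C+U)^Ty=te_{n+1}$ for some $U\in\mathcal U$ and $t>0$, and $(C+U)\hat x\le0$ is unsolvable.

(b) Since $1\le1/\theta<\rho$, there are $y\in Y$, $x_0$ and $\varepsilon>0$ with

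$$\theta g(y,\hat x_0)-h(y,\hat x_0)=2\varepsilon. \tag{7}$$

For each $i$, choose a matrix $U\in\theta\mathcal U$ maximizing $(U\hat x_0)_i$, and take its $i$-th row as the $i$-th row of a matrix $V$. Then $y^TV\hat x_0=\theta g(y,\hat x_0)$. Choose any matrix $C_0$ with

$$C_0^Ty=-V^Ty+\varepsilon e_{n+1}.$$

Let $I=\{i;\ y_i>0\}$, and let $\chi$ be the indicator vector of the complement of $I$. The subspace

$$L=\{w\in\mathbb R^m;\ y^Tw=0,\ w_i=0\text{ for }i\notin I\}$$

has dimension $|I|-1\le n$, so it is the range of an $m\times n$ matrix $N$. For $\tau>0$ define $C$ by

$$C\hat x=C_0\hat x+\tau N(x-x_0)-\tau\chi. \tag{8}$$

As $y^TN=0$ and $y^T\chi=0$, we have $y^T(C+V)\hat x=\varepsilon$ for all $x$. A strong solution of $C+\theta\mathcal U$ would satisfy every row of $(C+V)\hat x\le0$. Hence there is none, whatever the value of $\tau$.

Now let $U\in\mathcal U$ and $w=(C_0+U)\hat x_0$. By (7),

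$$y^Tw\le-\theta g(y,\hat x_0)+\varepsilon+h(y,\hat x_0)=-\varepsilon.$$

The vector with entries $y^Tw-w_i$ for $i\in I$, and $0$ elsewhere, lies in $L$. Write it as $Nv$, using a fixed linear right inverse of $N$ on $L$. Both $w$ and $v$ are bounded independently of $U$ and $\tau$. At $x=x_0+v/\tau$ we obtain

$$(C+U)\hat x=w+Nv-\tau\chi+O(1/\tau),$$

uniformly in $U$. The $i$-th entry is $y^Tw+O(1/\tau)$ for $i\in I$, and $w_i-\tau+O(1/\tau)$ otherwise. One sufficiently large $\tau$ makes all these entries negative for all $U$. For this $\tau$ the family $C+\mathcal U$ is weakly solvable. ∎

*Proof of Theorem 2.* (a) The set (5) is a shape, being a linear image of a product of shapes. Since $h_{\mathcal B}$ is sublinear in its first argument and $P_k\ge0$, we have

$$g_{\mathcal U}(y,\hat x)\le\sum_kg_{\mathcal B}(P_k^Ty,Q_k\hat x)\le\rho^*\sum_kh_{\mathcal B}(P_k^Ty,Q_k\hat x)=\rho^*h_{\mathcal U}(y,\hat x).$$

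Thus $\rho(\mathcal U)\le\rho^*$. (Equality holds for a single copy of $\mathcal B$ placed in $A$ when $n+1\ge r$.)

If $\theta\rho^*<1$, fix $\theta'$ with $\theta<\theta'<1/\rho^*$. Rational matrices are dense in the span of $\mathcal B$, so the covering argument above gives a rational polytope $\mathcal B'$ with $\theta\mathcal B\subseteq\mathcal B'\subseteq\theta'\mathcal B$. In the boundary case put $\theta'=\theta$ and $\mathcal B'=\theta\mathcal B$. The polytope $\mathcal B'$ does not depend on the input, so the system

$$C\hat x+\sum_kw_k\le0,\qquad w_k\ge P_kBQ_k\hat x\quad\text{for all }k\text{ and all vertices }B\text{ of }\mathcal B'$$

has polynomial size. It describes the strong solutions of the family whose blocks range over $\mathcal B'$.

If this system is solvable, then $C+\theta\mathcal U$ is strongly solvable, and we accept. Otherwise $C+\theta'\mathcal U$ is not strongly solvable. By Theorem 1(a), $C+\mathcal U$ is then not weakly solvable, and we reject.

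(b) We reduce from 3-SAT, starting with constants that depend only on $\mathcal B$ and $\theta$. There are $\xi$ and $y^*\ge0$ with $e^Ty^*=1$ such that $\theta g_{\mathcal B}(y^*,\xi)>h_{\mathcal B}(y^*,\xi)$. A $\theta$-test is also a test for every smaller positive value, so we may decrease $\theta$ slightly and assume it rational.

By density there is a rational $r\times s$ matrix $V$ such that $y^{*T}V\xi>h_{\mathcal B}(y^*,\xi)$ and, for each $i$, the $i$-th row of $V$ is the $i$-th row of some matrix in $\theta\mathcal B$. By continuity there is a $\delta>0$ such that $\lambda^TV\xi>h_{\mathcal B}(\lambda,\xi)$ whenever $\lambda\ge0$ and $\|\lambda-y^*\|_\infty\le\delta$. Consequently:

- (P1) If $\lambda$ is a coordinate vector, then $(B-V)^T\lambda=0$ for some $B\in\theta\mathcal B$.
- (P2) If $\lambda\ge0$ and $\|\lambda-y^*\|_\infty\le\delta$, then $(B-V)^T\lambda\ne0$ for every $B\in\mathcal B$.

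Fix an integer $d\ge1$ with $(2/3)^d\le\delta$.

*Construction.* Let $\Phi$ be a formula in conjunctive normal form with $q$ variables and three literals in each clause. Introduce an unknown $\mu(\sigma)\ge0$ for every sequence $\sigma$ of at most $d$ literals, repetitions allowed. For every $\sigma$ of length less than $d$, every variable $u$ and every clause $\kappa=l_1\vee l_2\vee l_3$, require

$$\mu(\sigma)=\mu(\sigma,u)+\mu(\sigma,\neg u), \tag{9}$$

$$\mu(\sigma)+\eta(\sigma,\kappa)=\mu(\sigma,l_1)+\mu(\sigma,l_2)+\mu(\sigma,l_3), \tag{10}$$

where $\eta(\sigma,\kappa)\ge0$ is a slack unknown.

By a *tree* we mean a complete binary tree of depth $d$ in which every inner node is labeled by a variable $u$, and its two outgoing edges by $u$ and $\neg u$. A node is identified with the sequence of literals leading to it. A *colored tree* has, in addition, a color from $\{1,\dots,r\}$ at each leaf. There are $q^{2^d-1}r^{2^d}$ colored trees, a number polynomial in $q$.

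For each colored tree $k$, introduce a vector $\lambda_k\ge0$ of $r$ unknowns and a block $B_k$, and require

$$(\lambda_k)_i=\sum_{\sigma\text{ a leaf of }k\text{ of color }i}\mu(\sigma)\qquad(i=1,\dots,r), \tag{11}$$

$$(B_k-V)^T\lambda_k=0. \tag{12}$$

The last equation is

$$\mu(\emptyset)=1. \tag{13}$$

Collect all the unknowns in a vector $y\ge0$. Then (9)–(13) read $(C+U)^Ty=e_{n+1}$, where $C$ is rational and computable in polynomial time. The matrix $U$ carries $B_k$ in the rows belonging to $\lambda_k$ and the columns belonging to the corresponding equations (12), and is zero elsewhere. This is a $\mathcal B$-family of the restricted kind stated in (b). By the Farkas lemma, one of its members is unsolvable exactly when (9)–(13) have a nonnegative solution for its blocks $B_k$.

*Suppose that $\Phi$ is satisfiable.* Fix a satisfying assignment. Put $\mu(\sigma)=1$ if all literals of $\sigma$ are true, and $\mu(\sigma)=0$ otherwise. Then (9), (10) and (13) hold with nonnegative slacks. Every tree has exactly one leaf with $\mu=1$, so (11) makes each $\lambda_k$ a coordinate vector. By (P1), the equations (12) hold for suitable $B_k\in\theta\mathcal B$. Hence $C+\theta\mathcal U$ is not weakly solvable.

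*Suppose that $\Phi$ is unsatisfiable.* Assume that (9)–(13) have a nonnegative solution for some blocks $B_k\in\mathcal B$. We claim that for every $\sigma$ of length less than $d$ there is a variable $u$ with

$$\max\{\mu(\sigma,u),\mu(\sigma,\neg u)\}\le\tfrac23\mu(\sigma). \tag{14}$$

Otherwise, by (9), each variable has a literal $l$ with $\mu(\sigma,l)<\frac13\mu(\sigma)$. The assignment making these literals false violates some clause. For that clause the right-hand side of (10) is less than $\mu(\sigma)$, which is impossible.

Grow a tree from the root, labeling each inner node by a variable satisfying (14). The values of $\mu$ at its leaves are at most $(2/3)^d\le\delta$, and they sum to 1 by (9) and (13). Order the leaves and let $a_j$ be the sum of the first $j$ values. Put $j_0=0$ and $j_r=2^d$. For $0<i<r$, let $j_i$ be the least $j\ge0$ with $a_j\ge y_1^*+\dots+y_i^*$. Then

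$$0\le a_{j_i}-(y_1^*+\dots+y_i^*)\le\delta\qquad(i=0,\dots,r).$$

Give color $i$ to the leaves numbered $j_{i-1}+1,\dots,j_i$. For this colored tree $k$ we have $(\lambda_k)_i=a_{j_i}-a_{j_{i-1}}$, so $\|\lambda_k-y^*\|_\infty\le\delta$. Now (12) contradicts (P2). Hence $C+\mathcal U$ is weakly solvable.

A $\theta$-test therefore decides whether $\Phi$ is satisfiable. ∎

The factor can often be read off from (4). The equality $g(y,\hat x)=h(y,\hat x)$ means that one matrix maximizes $(U\hat x)_i$ for all $i$ with $y_i>0$. Thus $\rho(\mathcal U)=1$ exactly when, at every $x$, any $n+1$ or fewer rows have a common worst case.

For the unit ball of the entrywise $\ell_p$-norm, with conjugate exponent $p'$, we have $h=\|y\|_{p'}\|\hat x\|_{p'}$ and $g=\|y\|_1\|\hat x\|_{p'}$. Hence $\rho=\min\{m,n+1\}^{1/p}$, which shows that the restriction on supports in the definition of $Y$ matters.

We turn to symmetric interval matrices. Let $m=n$, let $\Delta=\Delta^T$ be an entrywise nonnegative matrix and $\beta$ a nonnegative vector, and put

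$$\mathcal U=\{(E,f);\ E=E^T,\ |E|\le\Delta,\ |f|\le\beta\}. \tag{15}$$

We write $z_+$ and $z_-$ for the positive and negative parts of a vector $z$.

**Theorem 3** *For the shape (15), $\rho(\mathcal U)$ is the least $c\ge1$ such that*

$$|z|^T\Delta|z|\le c\,(z_+^T\Delta z_++z_-^T\Delta z_-)\qquad\text{for all }z\in\mathbb R^n, \tag{16}$$

*and the center in Theorem 1(b) can be chosen with a symmetric coefficient matrix.*

*If $\Delta$ is positive semidefinite, then $\rho(\mathcal U)\le2$, with equality for $\Delta=ee^T$, $n\ge2$. Rational families with a symmetric central coefficient matrix and positive semidefinite $\Delta$ have a polynomial-time $\frac12$-test. Unless P = NP, they have no polynomial-time $\theta$-test for any fixed $\theta\in(\frac12,1]$.*

*Proof.* We have

$$h(y,\hat x)=\tfrac12\sum_{i,j}\Delta_{ij}|y_ix_j+y_jx_i|+\beta^Ty,\qquad g(y,\hat x)=y^T\Delta|x|+\beta^Ty.$$

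Denote the bracket in (16) by $\alpha(z)$, so that $|z|^T\Delta|z|=\alpha(z)+2z_+^T\Delta z_-$. Given $z$ with $\|z\|_1=1$, put $y=|z|$ and $x=tz$ in (4), divide by $t$ and let $t\to\infty$. This gives (16).

Conversely, assume (16). Given $y$ and $x$, put $z_i=\operatorname{sgn}(x_i)\sqrt{y_i|x_i|}$. Keeping only the terms of $h$ with $x_ix_j>0$ and using the arithmetic-geometric mean inequality, we get $h\ge\alpha(z)$. A minimum does not exceed a geometric mean, so

$$g-h=\sum_{i,j:\ x_ix_j<0}\Delta_{ij}\min\{y_i|x_j|,\,y_j|x_i|\}\le2z_+^T\Delta z_-\le(c-1)\alpha(z)\le(c-1)h.$$

This is (4).

Since $m=n$, the set $Y$ is the whole simplex, and by continuity we may take $y>0$ in (7). Then $N$ can be the orthogonal projector onto $y^\perp$. Every vector equals $Sy$ for some symmetric $S$, so the first $n$ columns of $C_0$ can form a symmetric matrix too. The center (8) is then as required.

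If $\Delta$ is positive semidefinite, then $|z|^T\Delta|z|=2\alpha(z)-z^T\Delta z\le2\alpha(z)$. For $\Delta=ee^T$, the vector $z=e_1-e_2$ shows that 2 is the least constant. By Theorem 1(a), a $\frac12$-test is obtained by checking solvability of the linear system

$$C\hat x+\tfrac12(\Delta w+\beta)\le0,\qquad -w\le x\le w.$$

For the last assertion, let $\mathcal B$ consist of the symmetric $2\times2$ matrices with entries in $[-1,1]$. At $y=(1,1)^T$ and $\xi=(1,-1)^T$ we have $g_{\mathcal B}=4$ and $h_{\mathcal B}=2$. So the reduction of Theorem 2(b) applies for $\theta>\frac12$, and it remains to make its matrix symmetric.

Write $V^T=S+K$ with $S$ symmetric and $K$ skew-symmetric. Add unknowns $\lambda_k'$, equations $\lambda_k'=\lambda_k$ and independent blocks $B_k'$, and replace (12) by

$$\begin{pmatrix}B_k-S&-K\\ K&B_k'+S\end{pmatrix}\begin{pmatrix}\lambda_k\\ \lambda_k'\end{pmatrix}=0. \tag{17}$$

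The first block row is (12), and the second follows from it if $B_k'=-B_k$. Both directions of the reduction therefore remain valid.

The matrix in (17) is symmetric. After padding with zeros, the equations (17) read $Gy=0$ with $G$ square and symmetric. The other homogeneous equations read $Hy=0$ with an exact matrix $H$, to which we append a zero row. Put

$$A=\begin{pmatrix}G&H^T&0\\ H&0&e\\ 0&e^T&0\end{pmatrix},$$

and let $-b$ be the coordinate vector belonging to $\mu(\emptyset)$.

For a nonnegative vector $(y,\nu,\omega)$ in the kernel of $A=A^T$, the last row forces $\nu=0$ and the zero row of $H$ forces $\omega=0$. Hence $Ax\le b$ is unsolvable exactly when $Gy=0$, $Hy=0$, $\mu(\emptyset)=1$ has a nonnegative solution, as before. The radius matrix of $A$ is block diagonal, with $2\times2$ blocks of ones and zero blocks, so it is positive semidefinite. ∎

For the shapes (2), the proof of Theorem 1(a) also locates an unsolvable member. Let $\theta\rho(\mathcal U)\le1$. The strong solutions of $C+\theta\mathcal U$ are described by

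$$C\hat x+\theta\sum_kw_k\le0,\qquad -w_k\le D_k\hat x\le w_k. \tag{18}$$

If (18) is unsolvable, delete rows of its first group one at a time for as long as it stays unsolvable. By Helly's theorem at most $n+1$ of them remain. Take a Farkas certificate for the reduced system, and let $y$ consist of the multipliers of the first group, padded with zeros. Substituting $w_k=|D_k\hat x|$ shows that $y$, after normalization, satisfies (3) for $\mathcal V=\theta\mathcal U$. By the proof of Theorem 1(a), the linear program

$$\max\Big\{t;\ \Big(C+\sum_kp_kD_k\Big)^Ty=te_{n+1},\ -e\le p\le e\Big\} \tag{19}$$

has a positive optimal value. Eliminating $t$ leaves $n$ equations, so at a vertex at most $n$ parameters differ from $\pm1$. This yields the following procedure.

**Algorithm** (for a shape (2) and $0<\theta\le1/\rho(\mathcal U)$).

1. Test (18) for solvability.
2. If it has a solution, return $x$, which is a strong solution of $C+\theta\mathcal U$.
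3. Otherwise compute $y$ as above and find an optimal vertex of (19).
4. Return $M_0=C+\sum_kp_kD_k$. It belongs to $C+\mathcal U$, the system $M_0\hat x\le0$ is unsolvable, and all but at most $n$ parameters are at endpoints of their intervals.

## 3 Concluding remarks

The following comments relate the theorems to earlier work and indicate their limits.

1. Hladík extended the theorem of [12] to mixtures of free and nonnegative variables [9] and to certain existentially quantified coefficients [10], in both cases for independent intervals. In those papers and in [7], our weak solvability is called strong solvability.

2. In robust optimization, the equivalence is known for convex uncertainty acting independently on each row, under a boundedness assumption (Ben-Tal and Nemirovski [2]; see [11] for nonlinear problems). Such shapes have $\rho=1$. The proof of Theorem 1(a) follows the duality argument of [2] and [12]. A common worst case condition resembling the one for $\rho=1$ occurs for Markov decision processes in [8].

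3. The closest quantitative result known to us is due to Bertsimas, Goyal and Lu [3]. For packing problems, with nonnegative matrices and variables, they give a tight bound on the ratio of adjustable and static optimal values. It measures the nonconvexity of a set formed from the vectors $U^Ty$, and (4) rests on the same idea. Other bounds on objective values, in terms of shrinkage factors, appear in [4]. Theorem 1 concerns solvability itself, has no sign assumptions, and is exact for each shape in its own dimensions $m$ and $n$.

4. Awasthi, Goyal and Lu [1] prove a logarithmic inapproximability bound and a polylogarithmic guarantee for static solutions in a class of packing problems. Hardness of exact decision is known for interval equations [7]. It is also known for linear programming augmented by a semialgebraic relation that is not essentially convex [5], a result akin to the case $\theta=1$ of Theorem 2(b). What Theorem 2 adds is the exact approximation threshold for every fixed block satisfying its density assumption. The unknowns $\mu(\sigma)$, and conditioning on literals, are borrowed from the Sherali–Adams hierarchy [13]. Relaxations of 0–1 programs in which the variables must avoid a given region, as in (P2), were studied in [6].

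5. The polytope assumption in the boundary case of Theorem 1(a) cannot be dropped. The family
$$(u_1-1)x_1+u_2x_2\le0,\qquad x_2\ge1\qquad(u_1^2+u_2^2\le1)$$
has $\rho=1$, and each member is solved by $x_2=1$ and a large $x_1$. A strong solution would satisfy both $\|x\|_2\le x_1$ and $x_2\ge1$, which is impossible.

6. The degree of the polynomial in the reduction grows as $\theta$ decreases to $1/\rho^*$. We make no claim about the cost of evaluating $\rho(\mathcal U)$ when the shape is part of the input. The algorithm needs only an upper bound on it.
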